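\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}({#1})}
\newcommand{\cqab}[1]{\mathsf{CERTAINTY}_{B}({#1})}
\newcommand{\PTIME}{\ensuremath{\mathbf{PTIME}}}
\newcommand{\NP}{\ensuremath{\mathbf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathbf{coNP}}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\lang}{\mathsf{lang}}
\newcommand{\safe}{\mathsf{safe}}
\newcommand{\up}[1]{{#1}^{\uparrow}}
\newcommand{\cthree}{\mathcal{C}_3}
\newcommand{\exch}{\mathcal{E}}
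\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title{Consistent Query Answering for Primary Keys on Non-Regular Path Queries:\\
Hardness despite Reification, and No Dichotomy unless $\mathbf{P}=\mathbf{NP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language $L$ over an alphabet $\Sigma$ of binary relation names defines the query that asks for a path labeled by a word of $L$. The problem $\cqa{L}$ asks whether this query holds in all repairs of a database whose relations are keyed on their first column. When $L$ is a single word, Koutris, Ouyang, and Wijsen proved that the problem is in \PTIME\ or \coNP-complete, and they derived the tractable cases from a reification lemma. We show how far this extends. Their criterion has a version for arbitrary languages that is equivalent to reification. Violating it always gives \coNP-hardness, and satisfying it gives tractability if $\Sigma^*L\Sigma^*$ is accepted by a real-time deterministic one-counter automaton. With a stack in place of the counter, tractability fails: we construct a visibly pushdown language that satisfies the criterion and has a \coNP-complete problem. Moreover, if $\PTIME\neq\NP$, some language has a problem that is neither in \PTIME\ nor \coNP-hard, although its query can be evaluated in polynomial time. If all relations but one are known to be consistent, such a language can be chosen context-free.
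\end{abstract}

\section{Introduction}\label{sec:intro}

A database that violates its primary keys can be repaired by keeping one fact from every group of facts with the same key. Consistent query answering~\cite{ABC} accepts a Boolean query only if it is true no matter which facts are kept. For binary relations keyed on their first column, a database is a directed graph with labeled edges, and a repair keeps, at every vertex, one outgoing edge of each label present there. The basic queries on such a graph ask for paths. For a fixed language $L$ over the relation names, we consider the following problem.

\begin{description}
\item[Problem:] $\cqa{L}$
\item[Input:] A database instance $\db$.
\item[Question:] Does every repair of $\db$ contain a path whose labels spell a word of $L$?
\end{description}

If $L$ consists of one word $q$, the query is conjunctive, and its complexity is known. Say that $q$ satisfies $\cthree$ if, for every factorization $q=uRvRw$ with $R$ a relation name, $q$ is a factor of $uRvRvRw$.

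\begin{theorem}[Koutris, Ouyang, and Wijsen~\cite{KOW}]\label{thm:kow}
If a word $q$ violates $\cthree$, then $\cqa{\{q\}}$ is \coNP-complete. Otherwise, it is in $\mathbf{FO}$, $\mathbf{NL}$-complete, or \PTIME-complete.
\end{theorem}

The proof replaces $q$ by an infinite language, and it explains the boundary in terms that make sense for every language. Hardness comes from a fork: a vertex at which the best edge to keep depends on the path by which the vertex was reached. Tractability comes from a \emph{reification lemma}: if every repair contains a witnessing path, then these paths can be chosen to start in one common constant. We ask whether this explanation, or at least the dichotomy between \PTIME\ and \coNP-complete, holds for path queries in general.

Write $\up{L}=\Sigma^*L\Sigma^*$, a language that defines the same query as $L$. Call $L$ \emph{reifiable} if every ``yes''-instance has a constant from which, in every repair, some path spells a word of $\up{L}$. We first record how much of the argument of~\cite{KOW} carries over.

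\begin{theorem}\label{thm:positive}
A single word is reifiable if and only if it satisfies $\cthree$. For every language $L$ of nonempty words:
\begin{enumerate}
\item if $L$ is not reifiable, then $\cqa{L}$ is \coNP-hard, even on instances without directed cycles; and
\item if $L$ is reifiable and $\up{L}$ is accepted by a real-time deterministic one-counter automaton, then $\cqa{L}$ is in \PTIME.
\end{enumerate}
\end{theorem}

Our main results are two limits. The first is that the counter cannot be replaced by a stack, even if every relation name dictates whether the stack is pushed or popped.

\begin{theorem}\label{thm:vpl}
There is a reifiable visibly pushdown language $K$ over seven relation names such that $\cqa{K}$ is \coNP-complete. The problem is in \PTIME\ on instances without directed cycles, and is \coNP-hard on instances that become forests when one constant is deleted.
\end{theorem}

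So there is a second source of hardness, which words do not exhibit. The second limit is that no other criterion can restore the dichotomy. Call a problem \emph{intermediate} if it is in \coNP, is not in \PTIME, and is not \coNP-hard under polynomial-time Turing reductions. Let $\cqab{L}$ be the restriction of $\cqa{L}$ to instances in which only the relation $B$ may violate its key.

\begin{theorem}\label{thm:nodichotomy}
Assume $\PTIME\neq\NP$.
\begin{enumerate}
\item There is a language $L$ over seven relation names, whose query can be evaluated in polynomial time, such that $\cqa{L}$ is intermediate.
\item There is a context-free language $L$ such that $\cqab{L}$ is intermediate.
\end{enumerate}
\end{theorem}

We also give an explicit language whose problem is solvable in time $N^{O(\log N)}$ on inputs of size $N$, and not in time $N^{o(\log N)}$ under the Exponential Time Hypothesis (Corollary~\ref{cor:eth}).

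Here is the intuition. A single fork already makes the problem \coNP-hard, so the first item of Theorem~\ref{thm:nodichotomy} needs hardness that does not come from forks. In our construction, every relation name denotes an order-preserving operation on stacks of digits. A path has a value, and the query asks for a path whose value overflows. Since values are totally ordered, the best edge to keep never depends on how a vertex was reached. On a cyclic instance, however, a path can count through all truth assignments of a formula. A repair chooses one literal per clause, and the count gets stuck exactly at an assignment that makes all chosen literals true. A best repair thus always exists, but it is hard to find. By controlling which stack positions can hold a bit, we can then adjust the amount of hardness.

\para{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:criterion} extends $\cthree$ to languages, and Section~\ref{sec:stack} constructs our languages. Upper and lower bounds follow in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:consistent} treats consistent relations. Earlier work is discussed in Section~\ref{sec:related}, and open problems in Section~\ref{sec:conclusion}.

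\section{Preliminaries}\label{sec:prelim}

\para{Instances and repairs}
Let $\Sigma$ be a finite set of relation names. An \emph{instance} $\db$ is a finite set of facts $R(\underline{a},b)$ with $R\in\Sigma$, and $\adom(\db)$ is the set of its constants. A \emph{block} $R(\underline{a},*)$ is a nonempty set consisting of all $R$-facts of $\db$ with key $a$. A \emph{repair} contains exactly one fact of each block.

\para{Paths and queries}
A \emph{path} from $c_0$ is a sequence of facts $R_1(\underline{c_0},c_1),\dots,R_k(\underline{c_{k-1}},c_k)$ with $k\geq0$. Facts may repeat. Its \emph{trace} is $R_1\cdots R_k$. An instance \emph{satisfies} $L\subseteq\Sigma^+$ if it has a path with trace in $L$, or equivalently in $\up{L}$. For a repair $\rep$, let $\start(L,\rep)$ be the set of constants from which $\rep$ has a path with trace in $\up{L}$. Thus $L$ is reifiable if, for every ``yes''-instance, the sets $\start(L,\rep)$ have a common element. A \emph{fresh path} added to an instance uses new constants, except at its specified endpoints.

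If satisfaction of $L$ is decidable in polynomial time, then $\cqa{L}$ is in \coNP. This applies to every context-free $L$, because the product of a pushdown automaton with a finite automaton can be tested for emptiness in polynomial time; see~\cite{Yan}.

\para{Automata}
A \emph{real-time deterministic one-counter automaton} has finitely many states and a nonnegative counter, initially zero. It makes exactly one move per letter. The move depends on the state, the letter, and whether the counter is zero, and it changes the counter by at most one. Acceptance is by final state.

A \emph{visibly pushdown automaton} has an alphabet partitioned into calls, returns, and internal letters. It pushes one symbol on a call, pops one on a return unless the stack is empty, and ignores the stack on an internal letter. Acceptance is again by final state. These automata can be determinized, and their languages are closed under reversal, with calls and returns interchanged~\cite{AM}. In particular, visibly pushdown languages are deterministic context-free.

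\section{The Classification Criterion}\label{sec:criterion}

We use the following \emph{exchange condition} on a language $L\subseteq\Sigma^+$.

\begin{description}
\item[$\exch$:] For all $R\in\Sigma$ and all words $u_1,u_2,v_1,v_2$, if $u_1Rv_1$ and $u_2Rv_2$ are in $\up{L}$, then so is $u_1Rv_2$ or $u_2Rv_1$.
\end{description}

Equivalently, for each $R$, the \emph{residuals} $\{v\mid uRv\in\up{L}\}$, for $u\in\Sigma^*$, form a chain under inclusion.

\begin{proposition}\label{prop:words}
A nonempty word $q$ satisfies $\cthree$ if and only if $\{q\}$ satisfies $\exch$.
\end{proposition}
\begin{proof}
\framebox{$\impliedby$} Let $q=uRvRw$. Apply $\exch$ to the factorizations $u\cdot R\cdot vRw$ and $uRv\cdot R\cdot w$. The word $uRw$ is too short to contain $q$, so $uRvRvRw$ contains $q$.

\framebox{$\implies$} Fix occurrences of $q$ in $u_1Rv_1$ and in $u_2Rv_2$. If one of them avoids the displayed $R$, then it lies within one of $u_1,u_2,v_1,v_2$, and we are done. Otherwise, the displayed $R$ is the $i$th letter of the first occurrence and the $j$th letter of the second, where $i\leq j$ by symmetry. If $i=j$, then $u_2Rv_1$ contains $q$. If $i<j$, write $q=uRvRw$ with the two $R$'s at positions $i$ and $j$. Then $u_2$ ends with $uRv$ and $v_1$ begins with $vRw$. So $u_2Rv_1$ contains $uRvRvRw$, which contains $q$.
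\end{proof}

The next lemma is the analogue, for $\up{L}$, of Lemmas~6 and~7 in~\cite{KOW}. Its proof adapts the argument for positional strategies in safety games~\cite{CFH}. Lemma~\ref{lem:fork} will show that, conversely, reifiable languages satisfy $\exch$.

\begin{lemma}[Reification Lemma for $\exch$]\label{lem:reification}
Let $L$ satisfy $\exch$. Every instance has a repair $\rep^*$ such that $\start(L,\rep^*)\subseteq\start(L,\rep)$ for all repairs $\rep$. Consequently, $L$ is reifiable.
\end{lemma}
\begin{proof}
Call a constant $a$ \emph{safe for $u$} if some repair has no path from $a$ with a trace $v$ such that $uv\in\up{L}$. Considering the empty path, this implies $u\notin\up{L}$. Let
\[
\safe_R(b)=\{u\mid b\text{ is safe for }uR\}.
\]
If $u\in\safe_R(b)$ and the residual of $u'R$ is included in that of $uR$, then $u'\in\safe_R(b)$. Since these residuals form a chain, the sets $\safe_R(b)$ for a fixed $R$ also form a chain. Let $\rep^*$ keep, from each block $R(\underline{a},*)$, a fact $R(\underline{a},b)$ with the largest $\safe_R(b)$.

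Suppose that $a$ is safe for $u$, as witnessed by $\rep$, and that $R(\underline{a},b)\in\rep^*$. The repair $\rep$ contains some $R(\underline{a},b')$, and it witnesses $u\in\safe_R(b')$. As $\safe_R(b')\subseteq\safe_R(b)$, the constant $b$ is safe for $uR$.

Now let $a\notin\start(L,\rep)$ for some repair $\rep$. Then $a$ is safe for $\eps$. By induction, every path of $\rep^*$ from $a$ ends in a constant that is safe for the trace of that path. Hence $a\notin\start(L,\rep^*)$. Finally, on a ``yes''-instance, $\start(L,\rep^*)$ is nonempty, so $L$ is reifiable.
\end{proof}

\section{Stack-Based Perspective}\label{sec:stack}

We define a language $L_H$ over $\Sigma_7=\{A,B,C,F,T,X,Z\}$ for every set $H$ of positive integers. Informally, $H$ lists the stack positions that can hold a bit, and the digit $2$ stands for a carry that has not yet been propagated.

\begin{definition}[Stacks]
An \emph{$H$-stack}, or simply a \emph{stack}, of \emph{height} $k\geq0$ is a word $d_1\cdots d_k\in\{0,1\}^*2^*$ such that $d_i=1$ implies $i\in H$. Its top is $d_k$. Stacks are ordered by height, and lexicographically within each height. We add a greatest element $\top$.

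For a stack $\alpha$ and a digit $d\in\{0,1,2\}$, let $\lceil\alpha d\rceil$ be $\alpha d$ if this word is a stack, and $\alpha2$ otherwise. This is the least stack $\alpha e$ with $e\geq d$. \qed
\end{definition}

\begin{definition}[The language $L_H$]
Each letter of $\Sigma_7$ acts on stacks as follows, and fixes $\top$. The letters $A$ and $B$ act as the identity, and
\begin{align*}
Z(\alpha)&=\lceil\alpha0\rceil, &
X(\alpha)&=\begin{cases}\top&\text{if $\alpha=2$ or $|\alpha|\geq2$,}\\ \alpha&\text{otherwise,}\end{cases}\\
T(\alpha d)&=\lceil\alpha\max(d,1)\rceil, &
F(\alpha d)&=\begin{cases}\alpha0&\text{if $d=0$,}\\ \alpha2&\text{otherwise,}\end{cases}\\
C(\alpha de)&=\begin{cases}\lceil\alpha\min(d+1,2)\rceil&\text{if $e=2$,}\\ \alpha d&\text{otherwise.}\end{cases}
\end{align*}
The remaining cases are $T(\eps)=F(\eps)=C(\eps)=C(d)=\eps$. A word $w=R_1\cdots R_k$ acts by composition, rightmost letter first: $w(\alpha)=R_1(\cdots R_k(\alpha)\cdots)$. The \emph{value} of $w$, or of a path with trace $w$, is $w(\eps)$. We define
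\[
L_H=\{w\in\Sigma_7^*\mid w(\eps)=\top\},
\]
and we write $K$ for $L_H$ when $H$ contains all positive integers. \qed
\end{definition}

Thus $Z$ pushes a zero, $C$ pops with carry, and $X$ detects overflow. The letters $T$ and $F$ increase the top bit unless it is, respectively, true or false.

\begin{lemma}\label{lem:monotone}
For every $H$, all letters act monotonically. Moreover, $\up{L_H}=L_H$, and $L_H$ satisfies $\exch$.
\end{lemma}
\begin{proof}
The claim is clear for $A$ and $B$. The letter $X$ sends an upward closed set to $\top$ and fixes everything else, so it is monotone. For the other letters, let $\sigma<\tau$ be stacks. If $|\sigma|<|\tau|$, then the images also have strictly increasing heights, except possibly for $C$ with $\sigma=\eps$, where the image of $\sigma$ is the least stack.

Let $|\sigma|=|\tau|$. The letter $Z$ appends a digit, which preserves the order. The letters $T$ and $F$ change only the top digit, and do so monotonically when the other digits are fixed. For $C$, height one is trivial, so write $\sigma=\alpha de$ and $\tau=\alpha'd'e'$. If $\alpha<\alpha'$, then $C(\sigma)<C(\tau)$. If $\alpha=\alpha'$ and $d<d'$, then
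\[
C(\sigma)\leq\lceil\alpha(d+1)\rceil\leq\alpha d'\leq C(\tau).
\]
If $\alpha d=\alpha'd'$ and $e<e'$, then $e\neq2$, so $C(\sigma)=\alpha d\leq C(\tau)$.

If $w(\eps)=\top$, then $(uwv)(\eps)\geq u(w(\eps))=\top$, because $v(\eps)\geq\eps$. Hence $\up{L_H}=L_H$. Finally, let $u_1Rv_1,u_2Rv_2\in L_H$, and assume $v_1(\eps)\leq v_2(\eps)$ by symmetry. Then $(u_1Rv_2)(\eps)\geq(u_1Rv_1)(\eps)=\top$.
\end{proof}

\begin{lemma}\label{lem:vpl}
The language $K$ is visibly pushdown.
\end{lemma}
\begin{proof}
It suffices to accept the reversal of $K$, with $Z$ as the only call and $C$ as the only return. The state of the automaton records that the current value is $\eps$, or that it is $\top$, or else it records the top digit and whether the height is one. This information suffices to carry out $A,B,F,T,X$. On $Z$, the automaton pushes its state and records the new top digit. On $C$, it restores the popped state, if any, and applies the carry to the digit recorded there, if any. The state for $\top$ is final and is never left.
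\end{proof}

\section{Complexity Upper Bounds}\label{sec:upper}

\subsection{A \PTIME\ Algorithm for One Counter}

We adapt the fixpoint algorithm of~\cite{KOW}. Its backward transitions are replaced by a comparison of configurations on short words.

\begin{lemma}\label{lem:counter}
If $L$ satisfies $\exch$ and $\up{L}$ is accepted by a real-time deterministic one-counter automaton, then $\cqa{L}$ is in \PTIME.
\end{lemma}
\begin{proof}
Let the automaton have $s$ states and initial configuration $p_0$. Write $p\cdot w$ for the configuration reached from $p$ on $w$, and $\lang(p)$ for the language accepted from $p$. Let $n=|\adom(\db)|$.

In a one-counter system with $m$ states and zero tests, if one configuration with counter zero is reachable from another, then it is reachable in at most $14m^2$ steps~\cite{CCHPW}. Apply this to the product of the automaton with a repair, adding at most $k$ states to load the counter and one state to empty it. With $\ell(k)=14(ns+k+1)^2$, we obtain:
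\begin{quote}
$(*)$ If $p$ has counter at most $k$ and a repair has a path from $a$ with trace in $\lang(p)$, then it has such a path of length at most $\ell(k)$.
\end{quote}
Let $P$ be the set of configurations with counter at most $\ell(0)$. For $p,p'\in P$, write $p\preceq p'$ if every word in $\lang(p)$ of length at most $\ell(\ell(0))$ is in $\lang(p')$. This preorder is computable in polynomial time, because only polynomially many pairs of configurations are reachable from $(p,p')$ on such words. Compute the least set $N\subseteq\adom(\db)\times P$ such that:
\begin{enumerate}
\item $(a,p)\in N$ if the state of $p$ is final;
\item $(a,p)\in N$ if, for some block $R(\underline{a},*)$, all its facts $R(\underline{a},b)$ have $(b,p\cdot R)\in N$; and
\item $(a,p')\in N$ if $(a,p)\in N$ and $p\preceq p'$.
\end{enumerate}
We claim that $\db$ is a ``yes''-instance if and only if $(a,p_0)\in N$ for some $a$.

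\framebox{$\impliedby$} By induction on the rules, $(a,p)\in N$ implies that every repair has a path from $a$ with trace in $\lang(p)$. The third rule preserves this property by $(*)$.

\framebox{$\implies$} Suppose that $N$ contains no pair $(a,p_0)$. Let $P_R$ consist of the configurations in $P$ of the form $p_0\cdot uR$. By $\exch$, the preorder $\preceq$ is total on $P_R$. By the third rule, the sets $N_R(b)=\{p\in P_R\mid(b,p)\in N\}$ therefore form a chain. Let $\rep$ keep, from each block $R(\underline{a},*)$, a fact $R(\underline{a},b)$ with the smallest $N_R(b)$.

If a path in $\rep$ of length at most $\ell(0)$ has trace $u$ and ends in $a$, then $(a,p_0\cdot u)\notin N$. This holds for empty paths. When a shorter path is extended by $R(\underline{a},b)$, we have $p_0\cdot uR\in P_R$. By the second rule, some $R(\underline{a},b')\in\db$ has $p_0\cdot uR\notin N_R(b')$, and hence $p_0\cdot uR\notin N_R(b)$. This completes the induction. By the first rule, no such path has its trace in $\up{L}$. By $(*)$, the repair $\rep$ falsifies $L$.
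\end{proof}

\begin{example}
Let $L$ consist of the words $wX$ in which $w\in\{R,S\}^*$ has more $R$'s than $S$'s. The language $\up{L}$ is not regular. It is accepted by incrementing a counter on $R$, decrementing it on $S$ unless it is zero, and moving to an accepting sink on $X$ if it is positive. Residuals grow with the counter, so $\cqa{L}$ is in \PTIME. \qed
\end{example}

\subsection{An Algorithm for $L_H$}

We first state a standard value iteration in a form that we will use twice. Let $D$ be a finite chain with least element $\eps$ and greatest element $\top\neq\eps$. A \emph{system over $D$} is a finite directed multigraph whose edges $e$ carry monotone maps $f_e\colon D\to D$ and are partitioned into blocks, where edges in one block have the same source. A \emph{selection} keeps one edge of each block. A path $e_1\cdots e_k$ has value $f_{e_1}(\cdots f_{e_k}(\eps)\cdots)$. For a labeling $\lambda$ of the vertices by elements of $D$, define
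\[
\Phi(\lambda)(a)=\max_{\text{blocks $\beta$ with source $a$}}\ \ \min_{e\in\beta}\ f_e\bigl(\lambda(\text{target of $e$})\bigr),
\]
where an empty maximum is $\eps$.

\begin{lemma}\label{lem:fixpoint}
In a system with $n$ vertices, iterating $\Phi$ from the constant labeling $\eps$ reaches a fixed point $\lambda$ within $n|D|$ rounds. Some selection has no path of value $\top$ if and only if $\lambda$ does not take the value $\top$.
\end{lemma}
\begin{proof}
Since $\Phi$ is monotone, the iterates increase, which gives the bound. Their limit $\lambda$ is below every $\mu$ with $\Phi(\mu)\leq\mu$. If $\lambda$ avoids $\top$, select in each block an edge attaining the minimum. By induction on length, every selected path from $a$ has value at most $\lambda(a)$. Conversely, take a selection without paths of value $\top$, and let $\mu(a)$ be the greatest value of a selected path from $a$. Every selected edge $e$ from $a$ to $b$ has $f_e(\mu(b))\leq\mu(a)$. Hence $\Phi(\mu)\leq\mu$, and $\lambda\leq\mu$ avoids $\top$.
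\end{proof}

To apply this to $L_H$, we cut off high stacks. For $n\geq1$, let $D_n$ consist of the stacks of height less than $n$, followed by two elements $\infty<\top$. Letters act on $D_n$ as before, except that a result of height $n$ is replaced by $\infty$. We put $X(\infty)=\top$, and all other letters fix $\infty$. These maps are monotone, by Lemma~\ref{lem:monotone} and because only $X$ sends a stack to $\top$. They define the \emph{truncated value} of a path.

\begin{lemma}\label{lem:truncate}
An instance with at most $n$ constants has a path of value $\top$ if and only if it has a path of truncated value $\top$.
\end{lemma}
\begin{proof}
Consider a path with trace $w$. If no suffix of $w$ has a value of height $n$, then its two values agree. Otherwise, write $w=uv$, where $v$ is the shortest such suffix. The truncated value of $v$ is $\infty$, so that of $w$ is $\top$ exactly if $X$ occurs in $u$. If $w(\eps)=\top$, then $X$ does occur in $u$. It remains to show that if $X$ occurs in $u$, then some path has value $\top$.

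For $0\leq j\leq n$, let $v_j$ be the longest suffix of $v$ whose value has height $j$. As each letter changes the height by at most one, every longer suffix of $v$ has a value of height greater than $j$. Two of the $n+1$ corresponding subpaths start in the same constant. Thus $v_{j'}=yv_j$ for some $j<j'$, where $y$ is the trace of a cycle. While $y$ is applied to $v_j(\eps)$, the letter $C$ is never applied to the empty stack. So $y$ has $j'-j>0$ more $Z$'s than $C$'s.

The value of any word is $\top$ or has height at least its number of $Z$'s minus its number of $C$'s. Hence, if we repeat the cycle often enough, the $X$ in $u$ is applied to $\top$ or to a stack of height at least two. The resulting path has value $\top$.
\end{proof}

\begin{lemma}\label{lem:upper}
There are algorithms, not depending on $H$, that take an instance $\db$ with $n$ constants and the set $H\cap[1,n]$, and decide:
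\begin{enumerate}
\item whether $\db$ satisfies $L_H$, in polynomial time; and
\item whether every repair of $\db$ satisfies $L_H$, in time $2^{|H\cap[1,n]|}\cdot|\db|^{O(1)}$, and in polynomial time if $\db$ has no directed cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
The empty instance is trivial. Otherwise, by Lemma~\ref{lem:truncate}, we can use truncated values. These are computed by a pushdown automaton that reads traces from right to left, as in Lemma~\ref{lem:vpl}, and also keeps the height in its state. It can be built in polynomial time from $H\cap[1,n]$. Testing its product with the reversed graph of $\db$ for emptiness gives the first item.

For the second item, view $\db$ as a system over $D_n$, whose selections are the repairs, and apply Lemma~\ref{lem:fixpoint}. A stack is determined by its height, its number of $2$'s, and the positions of its $1$'s. Hence $|D_n|\leq n^2\,2^{|H\cap[1,n]|}+2$. Each round takes polynomial time. Without directed cycles, the iteration stabilizes within $n$ rounds.
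\end{proof}

\section{Complexity Lower Bounds}\label{sec:lower}

\subsection{\coNP-Hardness from Forks}

The following reduction generalizes that of~\cite[Lemma~19]{KOW}.

\begin{lemma}\label{lem:fork}
If $L$ violates $\exch$, then $L$ is not reifiable, and $\cqa{L}$ is \coNP-hard on instances without directed cycles.
\end{lemma}
\begin{proof}
Choose $R,u_1,u_2,v_1,v_2$ such that $u_iRv_j\in\up{L}$ if and only if $i=j$. Replace each $u_i$ by its shortest suffix $u$ with $uRv_i\in\up{L}$. This preserves the stated property, since the complement of $\up{L}$ is closed under taking factors. The words $u_i$ are nonempty, because $Rv_i$ is a factor of $u_{3-i}Rv_i$.

Satisfiability is \NP-complete for CNF formulas in which every clause has only positive literals (\emph{type}~1) or only negative literals (\emph{type}~2)~\cite{Gold}. Given such a formula with nonempty clauses, take its variables and clauses as constants, and add:
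\begin{itemize}
\item for each variable $z$, two fresh paths from $z$, with traces $Rv_1$ and $Rv_2$; and
\item for each clause $\kappa$ of type $i$ and each variable $z$ in $\kappa$, a fresh path from $\kappa$ to $z$ with trace $u_i$.
\end{itemize}
A repair chooses a variable in every clause, and a path $Rv_{j(z)}$ for every variable $z$. Any path that does not start in a clause has a trace that is a factor of some $uRv_j$, with $u$ a proper suffix of $u_1$ or $u_2$. Such a trace is not in $\up{L}$. Hence $\start(L,\rep)$ consists exactly of the clauses whose chosen variable $z$ has $j(z)$ equal to the type of the clause. Reading $j(z)=2$ as true and $j(z)=1$ as false, a falsifying repair exists if and only if the formula is satisfiable.

For the formula $z\land\neg z$, there are two repairs, and their sets $\start(L,\rep)$ are distinct singletons. So $L$ is not reifiable.
\end{proof}

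By Lemmas~\ref{lem:reification} and~\ref{lem:fork}, a language is reifiable exactly if it satisfies $\exch$. Theorem~\ref{thm:positive} now follows from Proposition~\ref{prop:words} and Lemmas~\ref{lem:counter} and~\ref{lem:fork}.

\subsection{\coNP-Hardness without Forks}\label{sec:hard}

Fix $H$ and $n\geq1$. Let $\varphi$ be a CNF formula with nonempty clauses, whose variables are among the $x_i$ with $i\in H\cap[1,n]$. For $G\in\{A,F,T,X\}$ and $0\leq i\leq n$, define
\[
w_{G,i}=Z^{n-i}\,G\,C^{n-i}.
\]
On a stack of height $n$, this word pops down to position $i$, applies $G$, and pushes back up. The result is $\top$ or a stack of height $n$. Let $W_1,\dots,W_m$ list the following sets of words:
\begin{itemize}
\item the singletons $\{w_{A,i}\}$ for $0\leq i<n$, and the singleton $\{w_{X,1}\}$; and
\item for each clause $\kappa$, the set $\{w_{T,i}\mid x_i\in\kappa\}\cup\{w_{F,i}\mid\neg x_i\in\kappa\}$.
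\end{itemize}
Call a stack $\sigma$ of height $n$ \emph{stable} if every $W_j$ contains a word $w$ with $w(\sigma)\leq\sigma$.

\begin{lemma}\label{lem:stable}
A stack $\sigma=d_1\cdots d_n$ is stable if and only if it contains no $2$ and the assignment $x_i\mapsto d_i$ satisfies $\varphi$.
\end{lemma}
\begin{proof}
Suppose first that $\sigma=\alpha2^{n-i}$ with $\alpha\in\{0,1\}^i$ and $i<n$. Then $C^{n-i-1}(\sigma)=\alpha2$. If $i=0$, then $w_{X,1}(\sigma)=\top$. If $i>0$, then $C(\alpha2)$ has height $i$ and is greater than $\alpha$, so $w_{A,i}(\sigma)>\sigma$. In both cases, $\sigma$ is not stable.

Suppose now that $\sigma$ contains no $2$. Then $C^{n-i}(\sigma)=d_1\cdots d_i$, and therefore
\[
w_{A,i}(\sigma)=d_1\cdots d_i0^{n-i}\leq\sigma,\qquad w_{X,1}(\sigma)=d_10^{n-1}\leq\sigma.
\]
For $i\in H\cap[1,n]$, we have $w_{T,i}(\sigma)=d_1\cdots d_{i-1}10^{n-i}$, which is at most $\sigma$ exactly if $d_i=1$. Likewise, $w_{F,i}(\sigma)$ equals $d_1\cdots d_{i-1}0^{n-i+1}\leq\sigma$ if $d_i=0$, and equals $d_1\cdots d_{i-1}2^{n-i+1}>\sigma$ if $d_i=1$. So the set of a clause contains a suitable word exactly if the clause is satisfied.
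\end{proof}

The instance $\db_\varphi$ has constants $c_1,\dots,c_m$ and consists of:
\begin{itemize}
\item the facts $A(\underline{c_j},c_{j+1})$ for $1\leq j<m$; and
\item for each $j$ and each $w\in W_j$, a fresh path from $c_j$ to $c_1$ with trace $Bw$.
\end{itemize}
It can be built in time polynomial in $n$ and $|\varphi|$. Deleting $c_1$ turns its underlying undirected graph into a forest. Only the blocks $B(\underline{c_j},*)$ can have more than one fact, so a repair amounts to a choice of $w_j\in W_j$ for every $j$. The repair then contains, for each $j$, a path from $c_1$ to $c_1$ with trace $A^{j-1}Bw_j$, which we call its $j$th \emph{loop}. This trace acts on stacks in the same way as $w_j$.

\begin{example}
Let $n=2$, $\{1,2\}\subseteq H$, and $\varphi=(x_1\lor x_2)\land\neg x_2$. The sets are $\{ZZACC\}$, $\{ZAC\}$, $\{ZXC\}$, $\{ZTC,T\}$, and $\{F\}$. In the repair that chooses $T$, that is, the literal $x_2$, successively prepending loops yields the values
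\[
\eps\xmapsto{ZZACC}00\xmapsto{T}01\xmapsto{F}02\xmapsto{ZAC}10\xmapsto{T}11\xmapsto{F}12\xmapsto{ZAC}22\xmapsto{ZXC}\top.
\]
In the repair that chooses $ZTC$, that is, the literal $x_1$, no loop increases the stack $10$. \qed
\end{example}

\begin{lemma}\label{lem:gadget}
If $\varphi$ is satisfiable, then some repair of $\db_\varphi$ falsifies $L_H$. If $\varphi$ is unsatisfiable, then in every repair of $\db_\varphi$, some concatenation of loops has its trace in $L_H$.
\end{lemma}
\begin{proof}
Let $\varphi$ be satisfiable. Write a satisfying assignment as a stack $\sigma\in\{0,1\}^n$, with $0$ at positions that have no variable. By Lemma~\ref{lem:stable}, we can choose $w_j\in W_j$ with $w_j(\sigma)\leq\sigma$. Let $\rep$ be the corresponding repair. Put $\lambda(c_j)=\sigma$ for all $j$. For an inner constant $a$ of a fresh path, chosen or not, put $\lambda(a)=v(\sigma)$, where $v$ is the trace of the rest of that path.

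No label is $\top$, since the only $X$ is applied to the stack $C^{n-1}(\sigma)\in\{0,1\}$. Every fact $R(\underline{a},b)\in\rep$ satisfies $R(\lambda(b))\leq\lambda(a)$: for $B$-facts by the choice of $w_j$, and for all other facts with equality. By monotonicity and induction on length, every path of $\rep$ from $a$ has value at most $\lambda(a)$. So $\rep$ falsifies $L_H$.

For the second statement, suppose that in some repair no concatenation of loops has value $\top$. The loop for $w_{A,0}$ has value $0^n$. Hence, among the values of concatenations of loops, there is a greatest one of height $n$, say $\sigma$. Prepending the $j$th loop gives the value $w_j(\sigma)$. It is not $\top$, so it has height $n$, and thus $w_j(\sigma)\leq\sigma$. Therefore $\sigma$ is stable, and $\varphi$ is satisfiable by Lemma~\ref{lem:stable}.
\end{proof}

\begin{corollary}\label{cor:cofinite}
If $H$ is cofinite, then $\cqa{L_H}$ is \coNP-hard, even on instances that become forests when one constant is deleted.
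\end{corollary}
\begin{proof}
Let $H$ contain all integers greater than $k$. Given a CNF formula with $v$ variables, rename them $x_{k+1},\dots,x_{k+v}$, and apply Lemma~\ref{lem:gadget} with $n=k+v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vpl}]
The language $K$ is reifiable by Lemmas~\ref{lem:reification} and~\ref{lem:monotone}, and visibly pushdown by Lemma~\ref{lem:vpl}. Lemma~\ref{lem:upper} gives both upper bounds, and Corollary~\ref{cor:cofinite} gives the lower bound.
\end{proof}

\subsection{Intermediate Complexity}

For sparse $H$, Lemmas~\ref{lem:upper} and~\ref{lem:gadget} give complexities between polynomial and exponential. Recall that under the Exponential Time Hypothesis (ETH), satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $2^{o(v)}$~\cite{IP}.

\begin{corollary}\label{cor:eth}
Let $H=\{2^i+2^j\mid i>j\geq0\}$. Satisfaction of $L_H$ is decidable in polynomial time, and $\cqa{L_H}$ is decidable in time $N^{O(\log N)}$ on inputs of size $N$. Under ETH, $\cqa{L_H}$ is not decidable in time $N^{o(\log N)}$, and it is intermediate.
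\end{corollary}
\begin{proof}
We have $|H\cap[1,2^k]|=\binom{k}{2}$, so the upper bounds follow from Lemma~\ref{lem:upper}. A 3-CNF formula with $v$ variables has $O(v^3)$ distinct clauses, and Lemma~\ref{lem:gadget} applies to it with $n=2^{O(\sqrt v)}$. The resulting instance has size $N=2^{O(\sqrt v)}$, and $N^{o(\log N)}=2^{o(v)}$. Finally, \coNP-hardness would put satisfiability in quasi-polynomial time.
\end{proof}

To assume only $\PTIME\neq\NP$, we use Ladner's delayed diagonalization~\cite{Ladner}, in a form that also serves the next section. A \emph{process} is a deterministic one-tape Turing machine $M$ with a total transition function and a set of \emph{marked} states, run on its own description. Let $H_M$ be the set of all $t\geq1$ such that the $t$th configuration of this run has a marked state. For fixed $M$, the set $H_M\cap[1,n]$ is computable in time polynomial in $n$.

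\begin{lemma}\label{lem:ladner}
Let a decision problem $\Pi_M$ in \coNP\ be assigned to every process $M$, such that:
\begin{enumerate}
\item[(a)] given $M$ and $x$, it is decidable whether $x\in\Pi_M$;
\item[(b)] if $H_M$ is finite, then $\Pi_M$ is in \PTIME; and
\item[(c)] if $H_M$ is cofinite, then $\Pi_M$ is \coNP-hard.
\end{enumerate}
If $\PTIME\neq\NP$, then some $\Pi_M$ is intermediate.
\end{lemma}
\begin{proof}
Let $Q_1,Q_2,\dots$ be an effective enumeration of the polynomially clocked oracle machines. Let $M$ be a machine that, given the description of a process $M'$, performs the following two phases for $i=1,2,\dots$ in turn.
\begin{enumerate}
\item Search for an input on which $Q_i$ with the empty oracle disagrees with $\Pi_{M'}$.
\item Search for an input on which $Q_i$ with oracle $\Pi_{M'}$ disagrees with $\mathsf{SAT}$.
\end{enumerate}
Each search tries all inputs in order and ends at its first success. By (a), each trial terminates. Use disjoint sets of states for the two phases, and mark exactly those of the first phase.

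Run $M$ on its own description, so that $M'=M$. If a first phase never ends, then $H_M$ is cofinite and $\Pi_M$ is in \PTIME. By (c), this gives $\PTIME=\NP$. If a second phase never ends, then $H_M$ is finite and $\mathsf{SAT}$ reduces to $\Pi_M$. By (b), this again gives $\PTIME=\NP$. So all phases end, which means that $\Pi_M$ is intermediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodichotomy}(1)]
Let $\Pi_M=\cqa{L_{H_M}}$. By the first item of Lemma~\ref{lem:upper}, the query can be evaluated in polynomial time, so $\Pi_M$ is in \coNP. The second item gives (a) and (b), and Corollary~\ref{cor:cofinite} gives (c).
\end{proof}

\section{Path Queries with Consistent Relations}\label{sec:consistent}

We now prove the second item of Theorem~\ref{thm:nodichotomy}. A pushdown automaton cannot compute $H_M$, but it can detect an error in a purported run of $M$. We therefore require every use of the stack to come with a run that justifies its height. In this section, letters act as in the definition of $K$.

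Fix a process $M$. Let $\gamma_t$ list the first $t$ configurations of its run, separated by a delimiter and with every second configuration reversed, over an alphabet $\Delta$ disjoint from $\Sigma_7$. The word $\gamma_t$ contains exactly $|H_M\cap[1,t]|$ occurrences of marked states. By the classical construction of Hartmanis~\cite{Hartmanis}, the language $\Delta^*\setminus\{\gamma_t\mid t\geq1\}$ is context-free, and a grammar can be computed from $M$. Indeed, a word belongs to it if it is malformed, starts with the wrong configuration, or has two neighboring configurations that are not related by a step of $M$.

Let $\Lambda=\Delta\cup\{A,C,F,T,X,Z\}$, and define the set of \emph{valid} words as
\[
V=\bigl\{\gamma_t\,Z^jGC^j\bigm| t\geq1,\ 0\leq j\leq|H_M\cap[1,t]|,\ G\in\{A,F,T,X\}\bigr\}.
\]
A word over $\Lambda$ is outside $V$ exactly if one of the following holds:
\begin{itemize}
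\item it is not in $\Delta^*Z^*\{A,F,T,X\}C^*$;
\item its longest prefix over $\Delta$ is not one of the $\gamma_t$;
\item its numbers of $Z$'s and $C$'s differ; or
\item it has more $Z$'s than occurrences of marked states.
\end{itemize}
Each condition is context-free, and hence so is $\Lambda^*\setminus V$. Add two relation names $\langle$ and $\rangle$, and let $\pi$ be the morphism that erases all letters outside $\Sigma_7$. Define
\[
K_M=\langle\,(\Lambda^*\setminus V)\,\rangle\ \cup\ \Bigl(\bigl(\{A,B\}\cup\langle\Lambda^*\rangle\bigr)^*\cap\pi^{-1}(K)\Bigr).
\]
By Lemma~\ref{lem:vpl} and the usual closure properties, $K_M$ is context-free, with a grammar computable from $M$.

\begin{lemma}\label{lem:cf-easy}
If $H_M$ is finite, then $\cqab{K_M}$ is in \PTIME.
\end{lemma}
\begin{proof}
Let $k=|H_M|$. All facts other than $B$-facts belong to every repair. First test, in polynomial time, whether $\db$ satisfies the context-free language $\langle(\Lambda^*\setminus V)\rangle$. If so, then every repair does, and we answer ``yes''.

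Otherwise, every path with trace in $\langle\Lambda^*\rangle$ has its trace in $\langle\Delta^*w\rangle$ for some $w$ in the finite set
\[
W=\{Z^jGC^j\mid 0\leq j\leq k,\ G\in\{A,F,T,X\}\}.
\]
Let $D$ consist of $\top$ and the stacks of height at most $k$. The word $Z^jGC^j$ sends a stack of height $h$ to $\top$ or to a stack of height $\max(h,j)$. So the words in $W$ act monotonically on $D$.

Build a system over $D$ on the vertices $\adom(\db)$. The $A$-facts and $B$-facts are edges carrying the identity, with the same blocks as in $\db$. For every $w\in W$ and every pair $a,b$ joined by a path with trace in $\langle\Delta^*w\rangle$, add an edge from $a$ to $b$ that carries $w$ and forms a block by itself. This takes polynomial time. Selections correspond to repairs, and a repair satisfies $K_M$ exactly if its selection has a path of value $\top$. Since $|D|$ is constant, Lemma~\ref{lem:fixpoint} decides the problem in polynomial time.
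\end{proof}

\begin{lemma}\label{lem:cf-hard}
If $H_M$ is cofinite, then $\cqab{K_M}$ is \coNP-hard.
\end{lemma}
\begin{proof}
Let $\varphi$ be a CNF formula over $x_1,\dots,x_n$. Choose $t=n+O(1)$ with $|H_M\cap[1,t]|\geq n$, and compute $\gamma_t$ in polynomial time. Take the instance $\db_\varphi$ of Section~\ref{sec:hard} for $K$, and replace each fresh path with trace $Bw$ by a fresh path with trace $B\langle\gamma_tw\rangle$. Only $B$ violates its key in the new instance, and its repairs correspond to those of $\db_\varphi$. Every path with trace in $\langle\Lambda^*\rangle$ has its trace in $\langle V\rangle$, so the first part of $K_M$ is never satisfied.

If $u$ is the trace of a path in a new repair, then $\pi(u)$ is the trace of a path in the corresponding old repair. Hence, by Lemma~\ref{lem:gadget}, some new repair falsifies $K_M$ if $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, then every old repair has a concatenation of loops with trace in $K$. The corresponding path in the new repair has its trace in the second part of $K_M$.
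\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodichotomy}(2)]
Apply Lemma~\ref{lem:ladner} to $\Pi_M=\cqab{K_M}$, where inputs that violate another key are rejected. This problem is in \coNP\ because $K_M$ is context-free. For (a), compute a grammar for $K_M$ and test all repairs. Lemmas~\ref{lem:cf-easy} and~\ref{lem:cf-hard} give (b) and (c).
\end{proof}

The upper bound used only that all facts other than $B$-facts belong to every repair. The result therefore also holds, with no restriction on the input, if every relation other than $B$ has both columns as its primary key.

\section{Related Work}\label{sec:related}

Consistent query answering goes back to Arenas, Bertossi, and Chomicki~\cite{ABC}. Under primary keys, dichotomies have been proved for self-join-free conjunctive queries~\cite{KS,KW}, single words~\cite{KOW}, rooted tree queries~\cite{KOWtrees}, and queries with two atoms~\cite{PSS}. Relations declared to be consistent already appear in~\cite{KS}. Figueira et al.~\cite{FPSS} solve the tractable self-join-free queries and the tractable words with one fixpoint algorithm, and Hannula~\cite{Hannula} studies combined complexity. All these results concern conjunctive queries. Our languages are infinite, and our theorems make no claim about the dichotomy conjecture for conjunctive queries. Barcel\'o and Fontaine~\cite{BF} study consistent answers to regular path queries, but under path constraints rather than keys. We know of no earlier work on context-free path queries under primary keys.

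The closest work is~\cite{KOW}, from which we take the ideas of a repair with a minimal set of start constants, the fork reduction, and the shape of the algorithm in Lemma~\ref{lem:counter}. Colcombet, Fijalkow, and Horn~\cite{CFH} proved that a safety objective admits positional winning strategies on all arenas of finite degree exactly if its residuals form a chain. They also observed that monotone operations on a counter give such objectives. Condition $\exch$ is their condition, applied separately after each relation name. Theorem~\ref{thm:vpl} shows that it does not imply tractability, even for a fixed visibly pushdown language.

Etessami, Papadimitriou, Rubinstein, and Yannakakis~\cite{EPRY} showed that the least fixed point of a monotone function on a chain, given by a circuit, is \NP-hard to compute. Their function steps through truth assignments until it meets a satisfying one, and Section~\ref{sec:hard} uses the same idea. What is new here is that seven fixed stack operations suffice, so that every individual repair remains easy to evaluate. The diagonalization is due to Ladner~\cite{Ladner}, and was applied to constraint satisfaction by Bodirsky and Grohe~\cite{BG}. The use of invalid runs in Section~\ref{sec:consistent} follows Hartmanis~\cite{Hartmanis}.

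\section{Conclusion}\label{sec:conclusion}

The hardness half of the classification of words in~\cite{KOW} extends to all languages. The tractability half extends to languages $L$ for which $\up{L}$ has a real-time deterministic one-counter automaton, and it fails for visibly pushdown languages unless $\PTIME=\NP$. Under the same assumption, there is no dichotomy for path queries that can be evaluated in polynomial time, nor for context-free path queries when only one relation may be inconsistent.

One case remains open: is $\cqa{L}$ in \PTIME\ or \coNP-complete for every context-free $L$ when \emph{all} relations may be inconsistent? We do not know the answer even for visibly pushdown languages. By Theorem~\ref{thm:vpl}, a criterion for this class would have to recognize the counting construction of Section~\ref{sec:hard} as well as forks.

\begin{thebibliography}{99}

\bibitem{AM} R.~Alur and P.~Madhusudan. Adding nesting structure to words. \emph{J. ACM}, 56(3), 2009.

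\bibitem{ABC} M.~Arenas, L.~Bertossi, and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{PODS}, pages 68--79, 1999.

\bibitem{BF} P.~Barcel\'o and G.~Fontaine. On the data complexity of consistent query answering over graph databases. \emph{J. Comput. Syst. Sci.}, 88:164--194, 2017.

\bibitem{BG} M.~Bodirsky and M.~Grohe. Non-dichotomies in constraint satisfaction complexity. In \emph{ICALP}, 2008.

\bibitem{CCHPW} D.~Chistikov, W.~Czerwi\'nski, P.~Hofman, M.~Pilipczuk, and M.~Wehar. Shortest paths in one-counter systems. \emph{Log. Methods Comput. Sci.}, 15(1), 2019.

\bibitem{CFH} T.~Colcombet, N.~Fijalkow, and F.~Horn. Playing safe, ten years later. arXiv:2212.12024. Preliminary version in \emph{FSTTCS}, 2014.

\bibitem{EPRY} K.~Etessami, C.~Papadimitriou, A.~Rubinstein, and M.~Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In \emph{ITCS}, 2020.

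\bibitem{FPSS} D.~Figueira, A.~Padmanabha, L.~Segoufin, and C.~Sirangelo. A simple algorithm for consistent query answering under primary keys. In \emph{ICDT}, 2023. arXiv:2301.08482.

\bibitem{Gold} E.~M. Gold. Complexity of automaton identification from given data. \emph{Inf. Control}, 37(3):302--320, 1978.

\bibitem{Hannula} M.~Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.

\bibitem{Hartmanis} J.~Hartmanis. Context-free languages and Turing machine computations. In \emph{Proc. Sympos. Appl. Math.}, volume~19, pages 42--51, 1967.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62(2):367--375, 2001.

\bibitem{KOW} P.~Koutris, X.~Ouyang, and J.~Wijsen. Consistent query answering for primary keys on path queries. arXiv:2309.15270, 2023. Earlier version in \emph{PODS}, 2021.

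\bibitem{KOWtrees} P.~Koutris, X.~Ouyang, and J.~Wijsen. Consistent query answering for primary keys on rooted tree queries. arXiv:2310.19642, 2023.

\bibitem{KS} P.~Koutris and D.~Suciu. A dichotomy on the complexity of consistent query answering for atoms with simple keys. In \emph{ICDT}, pages 165--176, 2014.

\bibitem{KW} P.~Koutris and J.~Wijsen. Consistent query answering for primary keys in Datalog. \emph{Theory Comput. Syst.}, 65(1):122--178, 2021.

\bibitem{Ladner} R.~E. Ladner. On the structure of polynomial time reducibility. \emph{J. ACM}, 22(1):155--171, 1975.

\bibitem{PSS} A.~Padmanabha, L.~Segoufin, and C.~Sirangelo. A dichotomy in the complexity of consistent query answering for two atom queries with self-join. arXiv:2309.12059, 2023.

\bibitem{Yan} M.~Yannakakis. Graph-theoretic methods in database theory. In \emph{PODS}, pages 230--242, 1990.

\end{thebibliography}
\end{document}
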